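# Rigid drifts and the cost of Markovian controls in stochastic optimization with a terminal law constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies diffusions with additive noise whose drift is controlled and bounded, and whose terminal law is prescribed. We ask whether Markovian controls suffice without convexity, as they do when there is no constraint. They do not. The reason is that a generic control, in the sense of Baire, is *rigid*: its terminal law alone determines all its marginal laws and the Markovian projection of its drift. We deduce that Markovian controls give the optimal value for every target if and only if the Filippov–Roxin convexity condition holds. This condition is also equivalent to the solvability of the mixed variational inequalities of Bourdais, Oudjane and Russo. When it fails, we compute exactly the largest loss caused by the Markovian restriction. We also show that the error of their entropy penalization obeys no rate, even for strictly convex costs.

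**Key words and phrases:** Stochastic control; target law; Markovian controls; bang-bang principle; Runge approximation; Carleman estimate; relative entropy.

**2020 AMS-classification:** 93E20; 49J30; 49Q22; 35A35; 60J60.

## 1 Introduction

Driving a diffusion to a prescribed terminal law at least cost is the subject of the Schrödinger bridge problem [21] and of stochastic optimal transport [24, 26]. The same problem appears in power systems, where a fleet of devices has to track a consumption profile and then return to a given distribution of states [5]. In practice one looks for Markovian controls, which depend only on time and on the current state. The data need not be convex, since a device may only be ON or OFF.

We consider the problem

$$J^*(\eta_T):=\inf\{J(\nu):\ \mathbb P^\nu_T=\eta_T\},\qquad J(\nu):=\mathbb E^{\nu}\Big[\int_0^Tf(t,X_t,\nu_t)\,dt\Big].\tag{1.1}$$

The control $\nu$ takes values in a compact set $\mathbb U$ and may depend on the past of $X$. Under $\mathbb P^\nu$,

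$$dX_t=b(t,X_t,\nu_t)\,dt+\Sigma^{1/2}(t)\,dB_t,\qquad X_0\sim\eta_0 .$$

We write $J^*_{Markov}(\eta_T)$ for the same infimum over the controls of the form $\nu_t=u(t,X_t)$.

Bourdais, Oudjane and Russo [5] approximate (1.1) by an entropy penalized problem, which they solve by an alternating procedure within the class of Markovian controls. In place of convexity they assume that some Mixed Variational Inequalities (MVI) have solutions. Their setting thus brings together a terminal law constraint, Markovian controls and non-convex data. It suggests the following question.

*Does the equality $J^*_{Markov}=J^*$ hold without convexity?*

There are reasons to expect so. Without the constraint, pointwise minimization of the Hamiltonian gives an optimal Markovian control, whether or not the data are convex [4]. With the constraint, fast switching gives Markovian controls which are nearly optimal and miss the target by arbitrarily little in total variation. We prove nevertheless that the equality fails for some target in *every* non-convex model. There are three main results.

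1. **Rigidity** (Theorem 4.2). For a residual set of controls $\nu$, every control with the same terminal law as $\nu$ has the same marginal laws at all times and the same conditional mean drift given $X_t$. In particular, any bounded feedback can be changed on a set of arbitrarily small probability so that no other feedback obeying the same bound has the same terminal law.

2. **The cost of the Markovian restriction** (Theorems 5.1 and 5.3, Corollary 5.2). Let $\ell(t,x,y)$ be the least cost of producing the drift $y$, and let $\bar\ell$ be its convex envelope in $y$. The supremum of $J^*_{Markov}-J^*$ over the reachable targets equals the value of the unconstrained control problem with running reward $\ell-\bar\ell$. It vanishes if and only if the Filippov–Roxin condition holds, and if and only if the MVI hypothesis of [5] holds. If some set $b(t,x,\mathbb U)$ is not convex, no Markovian control reaches the terminal law of a generic control.

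3. **Penalization** (Theorem 6.1). Even for strictly convex costs, and for any prescribed rate, there are reachable targets for which the error of the entropy penalization does not obey that rate.

For instance, take $dX_t=\nu_tdt+dB_t$ on the line, with $|\nu|\le1$ and $f=1-u^2$. For every $\delta>0$ there is a target which a path-dependent control reaches at cost $0$, while the only Markovian control reaching it costs at least $T-\delta$.

Let us describe the method. To obtain rigidity we add to an arbitrary linear running reward a terminal reward, chosen so that the controller is almost indifferent between all actions outside a small set. This is an approximation theorem of Runge type, in measure, for a Hamilton–Jacobi–Bellman (HJB) equation. It follows from a fixed point argument and from a uniqueness theorem for Fokker–Planck equations with bounded measurable drift, which we prove by a Carleman estimate.

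We turn to the literature. Under convexity, the reduction to Markovian controls is classical [16] and follows from the mimicking theorem [15, 6]. For constraints in law see [9] and [23, Proposition 1]. The closest work on non-convex costs is that of Mikami [23, Corollary 3]. In dimension one, and for separated costs, he shows that Markovian controls suffice provided that the controller may also increase the diffusion coefficient. Example 5.5 shows that this proviso cannot be removed. Yu and Li [27] prove that a smooth autonomous equation is identified by its whole flow of marginals, for a generic initial law. Here the initial law is arbitrary, the drift is generic and time-dependent, and only the terminal law is observed. We know of no earlier result of this kind, and of no earlier example in which $J^*_{Markov}>J^*$ for (1.1).

Several of our tools adapt known ideas. Runge theorems for parabolic equations are due to Jones [18] and to Enciso, García-Ferrero and Peralta-Salas [11]. The latter require regular coefficients, and obtain solutions decaying at infinity only for the heat equation. We need measurable drifts together with decay. Our uniqueness theorem is related to the lack of null controllability in unbounded domains [22, 8], and contrasts with the situation in bounded domains [3]. The Carleman weight is inspired by [12], and Carleman estimates in negative Sobolev spaces appear in [17]. The fixed point argument follows the scheme used for approximate controllability in [13, 14]. We also use an elementary form of Alberti's Lusin theorem for gradients [1], and the Baire category method initiated by Cellina [7].

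As in the terminal law theorem of [5], there are no jumps. Unlike [5], we do not allow $\Sigma$ to depend on $x$. Our targets come from Baire's theorem, and we make no claim about any particular target, such as a Gaussian one.

The plan is the following. Section 2 collects notations and standard facts. Section 3 describes the problem and identifies the MVI hypothesis. Rigidity is proved in Section 4. It is applied to Markovian controls in Section 5 and to the entropy penalization in Section 6. The uniqueness theorem is proved in Appendix A.

## 2 Notations, definitions and standard results

- We fix $T>0$, $d\ge1$, $M\ge 1$ and a probability measure $\eta_0$ on $\mathbb R^d$. We set $D:=(0,T)\times\mathbb R^d$. The operators $\nabla$ and $\operatorname{div}$ act on $x$. Lebesgue norms are denoted by $\|\cdot\|_p$.

- $\Sigma$ is a $C^1$ map from $[0,T]$ to the symmetric, strictly positive definite matrices. For a vector field $\beta$ we set
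$$\mathcal L\phi:=\partial_t\phi+\tfrac12\mathrm{Tr}[\Sigma\nabla^2\phi],\qquad \mathcal L^\beta\phi:=\mathcal L\phi+\langle\beta,\nabla\phi\rangle .$$

- $X$ is the canonical process on $\Omega:=C([0,T],\mathbb R^d)$, equipped with its right-continuous filtration. $\mathbb P_t$ is the law of $X_t$ under $\mathbb P$.

- $\mathbb W$ is the law of $X_0+\int_0^\cdot\Sigma^{1/2}dB$ with $X_0\sim\eta_0$. The probability measure $m:=T^{-1}dt\,\mathbb W_t(dx)$ on $D$ has a positive density, which is bounded on compact subsets of $D$.

- A *drift* is a progressively measurable $\mathbb R^d$-valued process $\alpha$ with $|\alpha|\le M$. By Girsanov's theorem there is a unique law $\mathbb P^\alpha$ under which $X_0\sim\eta_0$ and $dX_t=\alpha_tdt+\Sigma^{1/2}(t)dB_t$. It is equivalent to $\mathbb W$. Its expectation is denoted by $\mathbb E^\alpha$.

- $\mathcal B$ is the set of Borel maps $\beta:D\to\mathbb R^d$ with $|\beta|\le M$, up to null sets. It is convex, and compact and metrizable for the weak* topology of $L^\infty$. We identify $\beta\in\mathcal B$ with the drift $\beta(t,X_t)$.

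- A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets. It is then dense.

**Definition 2.1.** (Density, flux and Markovian projection). Let $\alpha$ be a drift. For $t>0$, $\rho^\alpha_t$ is the density of $\mathbb P^\alpha_t$, which is positive a.e. The flux $j^\alpha\in L^1(D;\mathbb R^d)$ is defined by

$$\int_D\langle\chi,j^\alpha\rangle=\mathbb E^\alpha\Big[\int_0^T\langle\chi(t,X_t),\alpha_t\rangle dt\Big]\quad\text{for all bounded Borel }\chi .$$

The Markovian projection of $\alpha$ is $\beta^\alpha:=j^\alpha/\rho^\alpha\in\mathcal B$. Thus $\beta^\alpha(t,X_t)=\mathbb E^\alpha[\alpha_t|X_t]$.

The next lemma is standard, and its item 2 is the mimicking theorem. A short proof is given in Appendix B. The lemma applies equally to diffusions started at a time $s>0$.

**Lemma 2.2.**

1. There is $c>0$ such that, for all drifts $\alpha,\alpha'$ and all $t\in(0,T]$,
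$$\|\rho^\alpha_t-\rho^{\alpha'}_t\|_1\le c\int_0^t(t-r)^{-1/2}\|j^\alpha_r-j^{\alpha'}_r\|_1\,dr .$$
2. $\mathbb P^\alpha$ and $\mathbb P^{\beta^\alpha}$ have the same marginal laws.
3. If $\beta_n\to\beta$ weakly* in $\mathcal B$, then $\|\rho_t^{\beta_n}-\rho_t^\beta\|_1\to0$ for every $t\in(0,T]$.

Fix $q>d+2$ and let $\mathcal W:=W^{1,2}_2(D)\cap W^{1,2}_q(D)$ be the intersection of the usual parabolic Sobolev spaces. For the following facts see [20, Lemma II.3.3 and Section IV.9] and [19, Section 2.10].

**Proposition 2.3.**

1. If $\phi\in\mathcal W$, then $\phi$ and $\nabla\phi$ are bounded and Hölder continuous on $\overline D$, with norms at most $c\|\phi\|_{\mathcal W}$. For every drift $\alpha$,
$$\mathbb E^\alpha[\phi(T,X_T)]=\int\phi(0,\cdot)\,d\eta_0+\mathbb E^\alpha\Big[\int_0^T\big(\mathcal L\phi(t,X_t)+\langle\alpha_t,\nabla\phi(t,X_t)\rangle\big)dt\Big].$$
2. Let $\beta\in\mathcal B$, $h\in L^2(D)\cap L^q(D)$ and $g\in C_c^\infty(\mathbb R^d)$. There is a unique $\phi\in\mathcal W$ with $\mathcal L^\beta\phi=h$ and $\phi(T,\cdot)=g$. It satisfies
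$$\|\phi\|_{\mathcal W}\le c\,(\|h\|_2+\|h\|_q+\|g\|_{W^2_2}+\|g\|_{W^2_q}),$$
where $c$ does not depend on $\beta$, $h$ or $g$.

We also use two classical lemmas.

- *Filippov's lemma* [2, Theorem 18.17]. Let $V$ be a compact metric space and let $\Gamma:D\times V\to\mathbb R^k$ be continuous. If $y$ is Borel and $y(t,x)\in\Gamma(t,x,V)$ everywhere, then $y(t,x)=\Gamma(t,x,v(t,x))$ for some Borel map $v$.

- *Fejér's lemma.* If $\pi$ is bounded, Borel and $1$-periodic, and $r\in\mathbb R$, then $y\mapsto\pi(n(y_1+r))$ converges weakly* in $L^\infty(\mathbb R^k)$ to $\int_0^1\pi$.

## 3 From the constrained problem to its convexified version

### 3.1 Description of the optimization problem

The following assumption is in force in the rest of the paper.

**Hypothesis 3.1.** (Compactness and continuity). $\mathbb U$ is a non-empty compact subset of a Euclidean space. The functions $b$ and $f$ are bounded and continuous on $[0,T]\times\mathbb R^d\times\mathbb U$, with $|b|\le M$ and $f\ge0$.

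**Definition 3.2.** (Controls and memories). A *memory* is a sub-$\sigma$-field $\mathcal G$ of the progressive $\sigma$-field for which $(t,\omega)\mapsto(t,X_t(\omega))$ is measurable. $\mathcal N(\mathcal G)$ is the set of $\mathcal G$-measurable $\mathbb U$-valued processes, up to $dt\otimes\mathbb W$-null sets. It is complete for Ekeland's distance [10]

$$d_E(\nu,\nu'):=\frac1T\,\mathbb E^{\mathbb W}\Big[\int_0^T\mathbf 1_{\{\nu_t\ne\nu'_t\}}dt\Big].$$

The largest memory gives the set $\mathcal N$ of all controls. The smallest gives the set $\mathcal N^{Markov}$ of the controls $u(t,X_t)$ with $u$ Borel.

For a control $\nu$, the symbols $\mathbb P^\nu,\rho^\nu,j^\nu,\beta^\nu$ refer to the drift $b(t,X_t,\nu_t)$. As $\nu$ ranges over $\mathcal N$ and $\mathcal N^{Markov}$, the laws $\mathbb P^\nu$ form the sets $\mathcal P_{\mathbb U}(\eta_0)$ and $\mathcal P^{Markov}_{\mathbb U}(\eta_0)$ of [5]. The set of *reachable* laws is $\mathcal R:=\{\mathbb P^\nu_T:\nu\in\mathcal N\}$.

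With the convention $\inf\emptyset=+\infty$, we set

$$C(t,x):=\operatorname{conv}b(t,x,\mathbb U),\qquad K(t,x):=\{(b(t,x,u),z):u\in\mathbb U,\ z\ge f(t,x,u)\},$$

$$\ell(t,x,y):=\inf\{z:(y,z)\in(b,f)(t,x,\mathbb U)\},$$

$$\bar\ell(t,x,y):=\inf\{z:(y,z)\in\operatorname{conv}\,(b,f)(t,x,\mathbb U)\}.$$

By compactness and Carathéodory's theorem, these infima are attained when finite, and $\ell,\bar\ell$ are lower semicontinuous in $(t,x,y)$. The function $\bar\ell(t,x,\cdot)$ is convex with domain $C(t,x)$. The closed set $K(t,x)$ is the epigraph of $\ell(t,x,\cdot)$, so it is convex if and only if $\ell(t,x,\cdot)=\bar\ell(t,x,\cdot)$. The *Filippov–Roxin condition* requires this for all $(t,x)$. It is Hypothesis 5.2 of [5].

Let $\mathcal C$ be the set of $\beta\in\mathcal B$ with $\beta(t,x)\in C(t,x)$. For $\beta\in\mathcal C$ we set

$$I(\beta):=\int_D\ell(\cdot,\beta)\,\rho^\beta\in[0,+\infty],\qquad \bar I(\beta):=\int_D\bar\ell(\cdot,\beta)\,\rho^\beta\le T\|f\|_\infty .$$

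Finally, let $k^\nu$ be the density of the measure $A\mapsto\mathbb E^\nu[\int_0^T\mathbf 1_A(t,X_t)f(t,X_t,\nu_t)dt]$ on $D$, and set $\mathbf n^\nu:=(\rho^\nu,j^\nu,k^\nu)$. Then $J(\nu)=\int_Dk^\nu$.

**Lemma 3.3.**

1. The maps $\nu\mapsto\mathbf n^\nu\in L^1(D)$ and $\nu\mapsto\rho^\nu_T\in L^1(\mathbb R^d)$ are continuous for $d_E$.
2. For every $\nu\in\mathcal N$ we have $\beta^\nu\in\mathcal C$ and $J(\nu)\ge\bar I(\beta^\nu)$.
3. $J^*_{Markov}(\eta_T)=\inf\{I(\beta):\beta\in\mathcal C,\ \mathbb P^\beta_T=\eta_T\}$.

*Proof.* If $\nu^n\to\nu$, then $(b,f)(t,X_t,\nu^n_t)$ converges boundedly in $dt\otimes\mathbb W$-measure. The Girsanov densities $Z^n:=d\mathbb P^{\nu^n}/d\mathbb W$ then converge in probability to $d\mathbb P^\nu/d\mathbb W$, hence in $L^1(\mathbb W)$ by Scheffé's lemma. So $Z^n\,(1,b,f)(t,X_t,\nu^n_t)$ converges in $L^1(dt\otimes\mathbb W)$. Item 1 follows by taking image measures.

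For a.e. $(t,x)$, the vector $(j^\nu,k^\nu)/\rho^\nu$ is the mean of $(b,f)(t,x,\cdot)$ under the conditional law of $\nu_t$ given $X_t=x$. It therefore lies in $\operatorname{conv}(b,f)(t,x,\mathbb U)$. Together with Lemma 2.2 item 2, this gives item 2.

If $\nu_t=u(t,X_t)$, then $\beta^\nu=b(\cdot,u)$ and $J(\nu)\ge I(\beta^\nu)$. Conversely, if $I(\beta)<+\infty$, then $\ell(\cdot,\beta)$ is finite a.e. Filippov's lemma provides a Borel $u$ with $(b,f)(\cdot,u)=(\beta,\ell(\cdot,\beta))$ a.e. This proves item 3. ∎

### 3.2 Mixed variational inequalities

Let $\epsilon>0$. Hypothesis 4.2 of [5], which we call the *MVI hypothesis*, asks that for every $(t,x,\xi)\in[0,T]\times\mathbb R^d\times\mathbb R^d$ there be $\bar u\in\mathbb U$ such that

$$f(t,x,u)-f(t,x,\bar u)+\tfrac1\epsilon\big\langle\Sigma^{-1}(t)(b(t,x,\bar u)-\xi),\,b(t,x,u)-b(t,x,\bar u)\big\rangle\ge0\quad\forall u\in\mathbb U.\tag{3.1}$$

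A classical monotonicity argument identifies this hypothesis. See [25] for closely related statements on proximal maps.

**Proposition 3.4.** Fix $(t,x)$ and $\epsilon>0$. Then (3.1) has a solution for every $\xi$ if and only if $K(t,x)$ is convex.

*Proof.* We omit $(t,x)$. Suppose that $K$ is convex. The function $z+\frac1{2\epsilon}\langle\Sigma^{-1}(y-\xi),y-\xi\rangle$ attains its minimum over $(y,z)\in K$ at a point $(b,f)(\bar u)$. The first order condition gives (3.1), as in [5, Lemma 5.4].

Conversely, let $y$ be in the relative interior of $C$. Take $p\in\partial\bar\ell(y)$ and $\xi:=y+\epsilon\Sigma p$. Let $\bar u$ solve (3.1), and set $\bar y:=b(\bar u)$ and $\bar p:=\Sigma^{-1}(\xi-\bar y)/\epsilon$. Convex combinations of (3.1) give

$$\bar\ell(y')\ge f(\bar u)+\langle\bar p,y'-\bar y\rangle\quad\text{for all }y'.$$

Hence $\bar\ell(\bar y)=f(\bar u)=\ell(\bar y)$ and $\bar p\in\partial\bar\ell(\bar y)$. By monotonicity of $\partial\bar\ell$,

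$$0\le\langle\bar p-p,\bar y-y\rangle=-\tfrac1\epsilon\langle\Sigma^{-1}(\bar y-y),\bar y-y\rangle .$$

So $\bar y=y$ and $\ell(y)=\bar\ell(y)$. Any other $y\in C$ is the limit of relative interior points $y_n$ along a segment. Then $\ell(y)\le\liminf\bar\ell(y_n)\le\bar\ell(y)$, by lower semicontinuity of $\ell$ and convexity of $\bar\ell$. ∎

**Remark 3.5.** Lemma 5.6 of [5] asserts the MVI hypothesis for convex $\mathbb U$, $b=\gamma(t,x)+u$ and any continuous $f\ge0$. By Proposition 3.4 it requires in addition that $f$ be convex in $u$. For a direct check take $\mathbb U=[-1,1]$, $b=u$, $f=1-u^2$ and $\xi=0$. The choice $u=-\bar u$ in (3.1) forces $\bar u=0$, and then (3.1) fails for $u=1$.

## 4 Identification of the drift from the terminal law

A drift $\alpha$ is called *admissible* if $\alpha_t\in C(t,X_t)$ for all $t$. The drifts of controls and the elements of $\mathcal C$ are admissible.

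**Definition 4.1.** (Rigid control). A control $\nu$ is *rigid* if every admissible drift $\alpha$ with $\mathbb P^\alpha_T=\mathbb P^\nu_T$ satisfies $\mathbb P^\alpha_t=\mathbb P^\nu_t$ for all $t\in[0,T]$ and $\beta^\alpha=\beta^\nu$ a.e.

**Theorem 4.2.** For every memory $\mathcal G$, the rigid controls form a residual subset of $(\mathcal N(\mathcal G),d_E)$.

For the smallest memory and $b=u$, this gives a statement of Lusin type.

**Corollary 4.3.** Let $\mathbb U\subset\mathbb R^d$ be compact, let $u_0:D\to\mathbb U$ be Borel and let $\delta>0$. There is a Borel map $u:D\to\mathbb U$ with $m(u\ne u_0)<\delta$ and the following property. If $v:D\to\operatorname{conv}\mathbb U$ is Borel and $\mathbb P^v_T=\mathbb P^u_T$, then $v=u$ a.e.

**Remark 4.4.** Some correction of $u_0$ is needed. Take $d=1$, $\Sigma=1$, $\mathbb U=[-1,1]$ and $u_0=0$. For every small $\psi\in C_c^\infty(D)$, the drift $(\frac12\partial_x^2\psi-\partial_t\psi)/(\rho^0+\partial_x\psi)$ has marginal densities $\rho^0+\partial_x\psi$. It therefore has the same terminal law as $u_0$.

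We prove Theorem 4.2 after three preliminary results.

**Lemma 4.5.** (Runge property). Let $\beta\in\mathcal B$, $0=t_0<\dots<t_n=T$ and $D_i:=(t_{i-1},t_i)\times\mathbb R^d$. Let $S$ be a compact subset of $\bigcup_iD_i$. Let $\varphi_1,\dots,\varphi_n\in\mathcal W$ satisfy $\mathcal L^\beta\varphi_i=0$ on $D_i$. Then $\sum_i\mathbf 1_{D_i}\nabla\varphi_i$ belongs to the closure in $L^2(S;\mathbb R^d)$ of the linear space

$$\{\nabla\varphi:\ \varphi\in\mathcal W,\ \mathcal L^\beta\varphi=0\text{ on }D,\ \varphi(T,\cdot)\in C_c^\infty(\mathbb R^d)\}.\tag{4.1}$$

*Proof.* Let $F\in L^2(S;\mathbb R^d)$ be orthogonal to (4.1), and extend it by zero. It is enough to show that $\int_{D_i}\langle F,\nabla\varphi_i\rangle=0$ for each $i$.

Let $w\in L^2(0,T;H^1)\cap H^1(0,T;H^{-1})\subset C([0,T];L^2)$ be the energy solution of

$$\partial_tw=\operatorname{div}\big(\tfrac12\Sigma\nabla w-\beta w-F\big),\qquad w(0)=0.\tag{4.2}$$

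For $\varphi\in\mathcal W$ and $s<t$, integration by parts gives

$$\Big[\int_{\mathbb R^d} w\varphi\,dx\Big]_s^t=\int_s^t\!\!\int_{\mathbb R^d}\big(w\,\mathcal L^\beta\varphi+\langle F,\nabla\varphi\rangle\big).\tag{4.3}$$

Apply (4.3) on $[0,T]$ to the solution of $\mathcal L^\beta\varphi=0$ with terminal value $g\in C_c^\infty(\mathbb R^d)$. By the choice of $F$ we get $\int w(T)g=0$. Hence $w(T)=0$.

For $0<i<n$, $F$ vanishes at all times close to $t_i$. Theorem A.1 therefore gives $w(t_i)=0$. We conclude by applying (4.3) to $\varphi_i$ on $[t_{i-1},t_i]$. ∎

We now fix $\chi\in C_c^\infty(D;\mathbb R^d)$. For $\beta\in\mathcal B$ and $g\in C_c^\infty(\mathbb R^d)$, let $\phi^{\beta,g}\in\mathcal W$ solve

$$\mathcal L\phi+\langle\beta,\nabla\phi+\chi\rangle=0,\qquad\phi(T,\cdot)=g,\tag{4.4}$$

and set $p^{\beta,g}:=\nabla\phi^{\beta,g}+\chi$. The map $g\mapsto p^{\beta,g}$ is affine. In the next lemma it matters that $S$ does not depend on $\beta$.

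**Lemma 4.6.** Let $\gamma>0$. There is a compact set $S\subset D$ with $m(D\setminus S)<\gamma$ and the following property. For every $\beta\in\mathcal B$ there is $g\in C_c^\infty(\mathbb R^d)$ such that $\int_S|p^{\beta,g}|\,dm<3\gamma$.

*Proof.* Choose finitely many small disjoint closed cubes $Q_k\subset\mathbb R^d$, with centers $x_k$ and union $Q$, such that

$$m((0,T)\times Q^c)<\gamma,\qquad|\chi(t,x)-\chi(t,x_k)|\le\gamma\quad\text{for }t\in(0,T),\ x\in Q_k .$$

Let $\vartheta_k\in C_c^\infty(\mathbb R^d)$ have disjoint supports, with $\vartheta_k=1$ near $Q_k$. The function $\psi(t,x):=-\sum_k\vartheta_k(x)\langle\chi(t,x_k),x\rangle$ belongs to $C_c^\infty(D)$ and satisfies

$$|\nabla\psi+\chi|\le\gamma\quad\text{on }(0,T)\times Q.\tag{4.5}$$

The functions $h^\beta:=\mathcal L\psi+\langle\beta,\nabla\psi+\chi\rangle$, for $\beta\in\mathcal B$, are uniformly bounded and vanish outside a common compact set. Let $t_i:=iT/n$, and let $\zeta_i\in\mathcal W$ solve

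$$\mathcal L^\beta\zeta_i=-\mathbf 1_{D_i}h^\beta,\qquad\zeta_i(T,\cdot)=0.$$

By Proposition 2.3, $\|\nabla\zeta_i\|_\infty\le c\,n^{-1/q}$, with $c$ independent of $\beta$, $i$ and $n$. Fix $n$ such that $c\,n^{-1/q}\le\gamma$. Then fix a compact set $S\subset\bigcup_i(t_{i-1},t_i)\times Q$ with $m(D\setminus S)<\gamma$.

Let $\beta\in\mathcal B$. The function $\varphi_i:=\psi+\zeta_i-\phi^{\beta,0}$ satisfies $\mathcal L^\beta\varphi_i=0$ on $D_i$. Since $m$ has a bounded density on $S$, Lemma 4.5 provides $\varphi$ as in (4.1) with

$$\sum_i\int_{S\cap D_i}|\nabla\varphi-\nabla\varphi_i|\,dm<\gamma .$$

Set $g:=\varphi(T,\cdot)$, so that $\phi^{\beta,g}=\phi^{\beta,0}+\varphi$. On $S\cap D_i$ we have

$$p^{\beta,g}=(\nabla\varphi-\nabla\varphi_i)+\nabla\zeta_i+(\nabla\psi+\chi).$$

The result follows from (4.5) and the two preceding bounds. ∎

Let $\mathcal H(t,x,p):=\max_{u\in\mathbb U}\langle b(t,x,u),p\rangle=\max_{y\in C(t,x)}\langle y,p\rangle$.

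**Proposition 4.7.** (Approximation in measure for the HJB equation). Let $\chi\in C_c^\infty(D;\mathbb R^d)$ and $\delta\in(0,1)$. There is $\phi\in\mathcal W$ with $\phi(T,\cdot)\in C_c^\infty(\mathbb R^d)$ such that $p:=\nabla\phi+\chi$ satisfies

$$0\le\mathcal L\phi+\mathcal H(\cdot,p)\le\delta\ \text{ a.e. on }D,\qquad m(|p|>\delta)<\delta.\tag{4.6}$$

*Proof.* There are three steps.

*Step 1. For fixed $g$, weak\* convergence $\beta_n\to\beta$ implies $p^{\beta_n,g}\to p^{\beta,g}$ locally uniformly.* By Proposition 2.3, every subsequence of $(\phi^{\beta_n,g})$ has a further subsequence which converges weakly in $\mathcal W$, and locally uniformly on $\overline D$ together with its gradients. We can thus pass to the limit in (4.4) in the sense of distributions. By uniqueness the limit is $\phi^{\beta,g}$.

*Step 2. A continuous choice of $g$.* Let $S$ be given by Lemma 4.6 with $\gamma:=\delta^2/6$, and set $\Gamma(\beta,g):=\int_S|p^{\beta,g}|\,dm$. By Step 1 the sets $\{\Gamma(\cdot,g)<3\gamma\}$ form an open cover of the compact space $\mathcal B$. Extract a finite cover, corresponding to $g_1,\dots,g_N$, and set

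$$\omega_i(\beta):=\frac{(3\gamma-\Gamma(\beta,g_i))_+}{\sum_{k}(3\gamma-\Gamma(\beta,g_k))_+},\qquad g(\beta):=\sum_i\omega_i(\beta)g_i .$$

Then $p^\beta:=p^{\beta,g(\beta)}=\sum_i\omega_i(\beta)p^{\beta,g_i}$ depends continuously on $\beta$ for locally uniform convergence. By convexity, $\int_S|p^\beta|\,dm<3\gamma$. Hence

$$m(|p^\beta|>\delta)\le\gamma+3\gamma/\delta<\delta\qquad\text{for all }\beta\in\mathcal B.$$

*Step 3. A fixed point.* Let $\Pi_{t,x}$ be the Euclidean projection on $C(t,x)$. It is $1$-Lipschitz and depends continuously on $(t,x)$. With $\kappa:=2M^2/\delta$, the formula

$$\Psi(\beta)(t,x):=\Pi_{t,x}(\kappa\,p^\beta(t,x))$$

defines a weak* continuous map from $\mathcal B$ to itself. By the Schauder–Tychonoff theorem it has a fixed point $\beta$, which belongs to $\mathcal C$.

Set $\phi:=\phi^{\beta,g(\beta)}$, so that $p=p^\beta$. For a.e. $(t,x)$ and all $y\in C(t,x)$, the characterization of the projection gives $\langle\kappa p-\beta,y-\beta\rangle\le0$. Thus $\langle p,y-\beta\rangle\le2M^2/\kappa=\delta$. By (4.4),

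$$\mathcal L\phi+\mathcal H(\cdot,p)=\mathcal H(\cdot,p)-\langle\beta,p\rangle\in[0,\delta].\qquad∎$$

*Proof of Theorem 4.2.* For $\chi\in C_c^\infty(D;\mathbb R^d)$, $g\in C_c^\infty(\mathbb R^d)$ and a drift $\alpha$, set

$$R_{\chi,g}(\alpha):=\int_D\langle\chi,j^\alpha\rangle+\int_{\mathbb R^d}g\,\rho^\alpha_T .$$

Let $R^*_{\chi,g}$ be the supremum of $R_{\chi,g}$ over the admissible drifts. For $k\ge1$ define

$$O_{\chi,k}:=\{\nu\in\mathcal N(\mathcal G):\ R_{\chi,g}(\nu)>R^*_{\chi,g}-1/k\ \text{ for some }g\in C_c^\infty(\mathbb R^d)\}.$$

This set is open by Lemma 3.3 item 1.

*Step 1. $O_{\chi,k}$ is dense.* Let $\nu\in\mathcal N(\mathcal G)$, and let $\delta\in(0,1)$ satisfy $(2M+1)T\delta<1/k$. Take $\phi$ and $p$ from Proposition 4.7 and set $g:=\phi(T,\cdot)$. By Proposition 2.3 item 1, for every drift $\alpha$,

$$R_{\chi,g}(\alpha)=\int\phi(0,\cdot)\,d\eta_0+\mathbb E^\alpha\Big[\int_0^T\big(\mathcal L\phi(t,X_t)+\langle\alpha_t,p(t,X_t)\rangle\big)dt\Big].\tag{4.7}$$

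With (4.6), this gives $R^*_{\chi,g}\le\int\phi(0,\cdot)\,d\eta_0+T\delta$.

By Filippov's lemma there is a Borel map $u^*:D\to\mathbb U$ with $\langle b(\cdot,u^*),p\rangle=\mathcal H(\cdot,p)$. Define

$$\tilde\nu_t:=\begin{cases}\nu_t&\text{if }|p(t,X_t)|\le\delta,\\ u^*(t,X_t)&\text{otherwise.}\end{cases}$$

Then $\tilde\nu\in\mathcal N(\mathcal G)$ and $d_E(\nu,\tilde\nu)\le m(|p|>\delta)<\delta$. In both cases,

$$\langle b(t,X_t,\tilde\nu_t),p(t,X_t)\rangle\ge\mathcal H(t,X_t,p(t,X_t))-2M\delta .$$

By (4.6) and (4.7),

$$R_{\chi,g}(\tilde\nu)\ge\int\phi(0,\cdot)\,d\eta_0-2MT\delta\ge R^*_{\chi,g}-(2M+1)T\delta .$$

So $\tilde\nu\in O_{\chi,k}$.

*Step 2. Conclusion.* Let $\mathcal X\subset C_c^\infty(D;\mathbb R^d)$ be countable, dense for the uniform norm, and such that $-\mathcal X=\mathcal X$. Let $\nu$ belong to $O_{\chi,k}$ for all $\chi\in\mathcal X$ and $k\ge1$. Let $\alpha$ be admissible with $\mathbb P^\alpha_T=\mathbb P^\nu_T$.

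Given $\chi$ and $k$, take $g$ as in the definition of $O_{\chi,k}$. The terminal rewards cancel, so

$$\int_D\langle\chi,j^\alpha-j^\nu\rangle=R_{\chi,g}(\alpha)-R_{\chi,g}(\nu)<1/k .$$

It follows that $j^\alpha=j^\nu$. By Lemma 2.2 item 1, $\rho^\alpha_t=\rho^\nu_t$ for all $t>0$, and therefore $\beta^\alpha=\beta^\nu$. Thus $\nu$ is rigid. ∎

## 5 The cost of the Markovian restriction

### 5.1 Statement of the results

**Theorem 5.1.**

1. For every $\beta\in\mathcal C$ there are laws $\eta^n\in\mathcal R$, converging to $\mathbb P^\beta_T$ in total variation, such that
$$\lim_nJ^*(\eta^n)=\bar I(\beta),\qquad\liminf_nJ^*_{Markov}(\eta^n)\ge I(\beta).$$
2. The following equality holds in $[0,+\infty]$:
$$\sup_{\eta_T\in\mathcal R}\big(J^*_{Markov}(\eta_T)-J^*(\eta_T)\big)=\sup_{\beta\in\mathcal C}\mathbb E^\beta\Big[\int_0^T(\ell-\bar\ell)(t,X_t,\beta(t,X_t))\,dt\Big].\tag{5.1}$$

When $b$ and $f$ depend only on $u$, the right-hand side of (5.1) equals $T\sup_{y\in C}(\ell-\bar\ell)(y)$.

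**Corollary 5.2.** The following statements are equivalent.

1. $J^*_{Markov}(\eta_T)=J^*(\eta_T)$ for every target $\eta_T$.
2. $K(t,x)$ is convex for all $(t,x)$.
3. The MVI hypothesis holds for some, and then for all, $\epsilon>0$.

**Theorem 5.3.** (Failure of the Markovian bang-bang principle).

1. If $b(t,x,\mathbb U)$ is convex for all $(t,x)$, every reachable law is reached by a Markovian control.
2. Otherwise, for $\nu$ in a residual subset of $\mathcal N$, no Markovian control has terminal law $\mathbb P^\nu_T$.

### 5.2 Proof of the results

We need a chattering lemma. Its first item is classical. In the second, the phase of the oscillation is read from a past position. This makes the fluxes converge strongly, although the terminal law is only approximated.

**Lemma 5.4.** Let $\beta\in\mathcal C$ and $\mathbf a:=(1,\beta,\bar\ell(\cdot,\beta))$.

1. There are Markovian controls $\nu^n$ with $\|\rho_T^{\nu^n}-\rho_T^\beta\|_1\to0$ and $J(\nu^n)\to\bar I(\beta)$.
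2. Let $\nu\in\mathcal N$, $s\in(0,T)$ and $\beta_s:=\beta^\nu\mathbf 1_{\{t\le s\}}+\beta\mathbf 1_{\{t>s\}}$. There are controls $\nu^n$, equal to $\nu$ on $[0,s]$, such that $\mathbf n^{\nu^n}\to\rho^{\beta_s}\mathbf a$ in $L^1((s,T)\times\mathbb R^d)$.

*Proof.* By Carathéodory's theorem and Filippov's lemma, there are Borel maps $u_i:D\to\mathbb U$ and Borel functions $0=\pi_0\le\dots\le\pi_{d+2}=1$ such that

$$\mathbf a=\sum_{i=1}^{d+2}(\pi_i-\pi_{i-1})\,(1,b,f)(\cdot,u_i).$$

Write $\{z\}$ for the fractional part of $z$. Set $\hat u(t,x,z):=u_i(t,x)$ when $\pi_{i-1}(t,x)\le\{z\}<\pi_i(t,x)$, and set $\hat{\mathbf a}(t,x,z):=(1,b,f)(t,x,\hat u(t,x,z))$. The mean of $\hat{\mathbf a}(t,x,\cdot)$ over a period is $\mathbf a(t,x)$.

For every $r\in\mathbb R$,

$$\hat{\mathbf a}(t,x,n(t+r))\to\mathbf a(t,x)\quad\text{weakly* in }L^\infty(D).\tag{5.2}$$

Indeed, it is enough to check that $\mathbf 1_{\{n(t+r)\}<\pi(t,x)}$ converges weakly* to $\pi$ for each Borel function $\pi:D\to[0,1]$. For simple $\pi$ this is Fejér's lemma. The general case follows by approximating $\pi$ uniformly from above and from below.

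Item 1 follows from (5.2) and Lemma 2.2 item 3, with $\nu^n_t:=\hat u(t,X_t,nt)$.

For item 2, set $\nu^n_t:=\hat u(t,X_t,n(t+X^1_s))$ for $t>s$, where $X^1$ is the first coordinate. Let $\varrho^n_y$ and $\varrho_y$ be the marginal densities of the diffusions started from $y$ at time $s$, with respective drifts $b(t,x,\hat u(t,x,n(t+y_1)))$ and $\beta$. We choose them jointly measurable in $(y,t,x)$. Conditioning on $X_s$ gives, for a.e. $(t,x)$ with $t>s$,

$$\mathbf n^{\nu^n}(t,x)=\int\rho^\nu_s(y)\,\varrho^n_y(t,x)\,\hat{\mathbf a}(t,x,n(t+y_1))\,dy.\tag{5.3}$$

For each $y$, (5.2) and Lemma 2.2 item 3 give $\varrho^n_y\to\varrho_y$ in $L^1((s,T)\times\mathbb R^d)$. By dominated convergence in $y$, replacing $\varrho^n_y$ by $\varrho_y$ in (5.3) causes an error which tends to $0$ in $L^1$.

By Lemma 2.2 item 2 and the Markov property, $\int\rho^\nu_s(y)\varrho_y(t,x)\,dy=\rho^{\beta_s}_t(x)$, which is finite a.e. Fejér's lemma in the variable $y$ then shows that the modified integral converges to $\rho^{\beta_s}_t(x)\mathbf a(t,x)$ for a.e. $(t,x)$. It is dominated by a constant times $\rho^{\beta_s}$, so the convergence holds in $L^1$. ∎

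*Proof of Theorem 5.1.* Apply Lemma 5.4 item 2 with any fixed $\nu$, and let $s\to0$. Then $\rho^{\beta_s}\to\rho^\beta$ in $L^1(D)$ by Lemma 2.2 item 3, and the times $t\le s$ contribute $O(s)$ to all the $L^1$ norms. A diagonal argument gives controls $\nu^n$ such that

$$\mathbf n^{\nu^n}\to\rho^\beta\,(1,\beta,\bar\ell(\cdot,\beta))\quad\text{in }L^1(D).\tag{5.4}$$

By Theorem 4.2 and Lemma 3.3 item 1 we may take each $\nu^n$ rigid. Passing to a subsequence, we may also assume that (5.4) holds a.e. Then $\beta^{\nu^n}\to\beta$ a.e.

Set $\eta^n:=\mathbb P^{\nu^n}_T$. The quantity $\|j^{\nu^n}_r-j^\beta_r\|_1$ is bounded by $2M$ and tends to $0$ in $L^1(dr)$. By Lemma 2.2 item 1, $\eta^n\to\mathbb P^\beta_T$ in total variation.

Rigidity and Lemma 3.3 give

$$J^*_{Markov}(\eta^n)=I(\beta^{\nu^n}),\qquad\bar I(\beta^{\nu^n})\le J^*(\eta^n)\le J(\nu^n).\tag{5.5}$$

By (5.4), $J(\nu^n)\to\bar I(\beta)$. By lower semicontinuity and Fatou's lemma,

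$$\liminf_n\bar I(\beta^{\nu^n})\ge\bar I(\beta),\qquad\liminf_nI(\beta^{\nu^n})\ge I(\beta).$$

This proves item 1, and hence the inequality $\ge$ in (5.1).

Let $G$ be the right-hand side of (5.1), and let $\nu$ be any control reaching $\eta_T$. By Lemmas 2.2 and 3.3,

$$J^*_{Markov}(\eta_T)\le I(\beta^\nu)\le\bar I(\beta^\nu)+G\le J(\nu)+G.$$

Taking the infimum over $\nu$ gives the inequality $\le$. ∎

*Proof of Corollary 5.2.* Statements 2 and 3 are equivalent by Proposition 3.4. Statement 2 implies statement 1 by (5.1), both values being infinite outside $\mathcal R$.

Suppose that $K(t_0,x_0)$ is not convex. Being closed, it is not midpoint convex. Since it is an epigraph, there are $u_1,u_2\in\mathbb U$ such that the continuous map

$$(\beta,z):=\tfrac12(b,f)(\cdot,u_1)+\tfrac12(b,f)(\cdot,u_2)$$

takes at $(t_0,x_0)$ a value outside $K(t_0,x_0)$. The lower semicontinuous function $\ell(\cdot,\beta)-z$ is then positive near $(t_0,x_0)$. Since $z\ge\bar\ell(\cdot,\beta)$ and $\rho^\beta>0$ a.e., the right-hand side of (5.1) is positive. So statement 1 fails. ∎

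*Proof of Theorem 5.3.* Under the assumption of item 1, $I(\beta^\nu)$ is finite for every $\nu$. We conclude by Lemma 2.2 item 2 and Lemma 3.3 item 3.

For item 2, set

$$\Delta(\nu):=\int_D\operatorname{dist}\big(j^\nu(t,x),\ \rho^\nu_t(x)\,b(t,x,\mathbb U)\big)\,dt\,dx .$$

The integrand is a uniformly Lipschitz function of $(\rho^\nu,j^\nu)$, so $\{\Delta>0\}$ is open in $\mathcal N$. Markovian controls satisfy $\Delta=0$. Hence, if $\nu$ is rigid and $\Delta(\nu)>0$, no Markovian control reaches $\mathbb P^\nu_T$. By Theorem 4.2 it remains to show that $\{\Delta>0\}$ is dense.

Some compact set $b(t_0,x_0,\mathbb U)$ is not midpoint convex. By continuity, there are $u_1,u_2\in\mathbb U$ such that $\beta:=\frac12b(\cdot,u_1)+\frac12b(\cdot,u_2)$ lies outside $b(t,x,\mathbb U)$ on a set $(s,s')\times V$. Here $V$ is a ball, $0<s<s'<T$, and $s'-s$ may be taken arbitrarily small.

Given $\nu\in\mathcal N$, take $\nu^n$ from Lemma 5.4 item 2. The contribution of $(s,s')\times V$ to $\Delta(\nu^n)$ has a positive limit. For large $n$, the control equal to $\nu^n$ on $[0,s']$ and to $\nu$ afterwards therefore satisfies $\Delta>0$. Its distance to $\nu$ is at most $(s'-s)/T$. ∎

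### 5.3 Examples

**Example 5.5.** (The largest possible gap). Let $d=1$, $\Sigma=1$, $\eta_0=\delta_0$, $\mathbb U=[-1,1]$, $b=u$ and $f=1-u^2$. Apply (5.4) with the control set $\{-1,1\}$ and $\beta=0$. For any $\delta>0$ this gives a rigid control $\nu$ with values in $\{-1,1\}$ and $\|j^\nu\|_1\le\delta$. Set $\eta_T:=\mathbb P^\nu_T$.

Rigidity refers to all drifts with values in $[-1,1]$. So $\beta^\nu$ is the only $\mathbb U$-valued Markovian control reaching $\eta_T$, and

$$J^*(\eta_T)=J(\nu)=0,\qquad J^*_{Markov}(\eta_T)=T-\int_D|\beta^\nu|^2\rho^\nu\ge T-\delta .$$

**Example 5.6.** (One bit of memory). Keep the same dynamics with $\mathbb U=\{-1,1\}$, and let $s=T/2$. Let $\mathcal G$ be generated by $(t,X_t)$ and $\mathbf 1_{\{t>s,\,X_s>0\}}$. Consider the control equal to $1$ up to time $s$, and to the sign of $X_s$ afterwards. Its Markovian projection lies in $(-1,1)$ a.e. for $t>s$, because $(X_s,X_t)$ has a positive density. So it satisfies $\Delta>0$, and so does some nearby rigid element of $\mathcal N(\mathcal G)$. Remembering one bit is thus enough to reach a law which no Markovian control reaches.

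**Example 5.7.** (Unbounded controls). Consider stochastic optimal transport with controls in $\mathbb R^d$, $b=u$ and the smooth superlinear cost $f=(|u|^2-1)^2$. A control has zero cost exactly when it takes values in the unit sphere. Apply Theorem 5.3 with the sphere as control set. In every dimension we obtain targets for which a minimizer exists, but no Markovian minimizer does.

**Example 5.8.** (Air-conditioners). The temperatures in [5, Section 6] follow

$$dX^i_t=-\theta^i(X^i_t-x^i_{out})\,dt-\kappa^iP^i_{max}u^i_t\,dt+\sigma^idW^i_t,$$

with positive constants $\theta^i,\kappa^i,P^i_{max},\sigma^i$. The change of variables $Y^i_t:=e^{\theta^it}(X^i_t-x^i_{out})$ brings these dynamics into our framework. With $\mathbb U=[0,1]^d$, as in [5], Markovian controls reach every reachable law. With ON/OFF controls, $\mathbb U=\{0,1\}^d$, they miss the terminal law of a generic control.

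## 6 Consequences for the entropy penalized problem

Let $H$ denote the relative entropy. For $\epsilon\in(0,1]$, the penalized problem of [5] is

$$\mathcal J^*_\epsilon(\eta_T):=\inf\{\mathcal J_\epsilon(\mathbb Q,\nu):\ \nu\in\mathcal N,\ \mathbb Q_T=\eta_T\},$$

$$\mathcal J_\epsilon(\mathbb Q,\nu):=\mathbb E^{\mathbb Q}\Big[\int_0^Tf(t,X_t,\nu_t)\,dt\Big]+\frac1\epsilon H(\mathbb Q|\mathbb P^\nu).$$

Clearly $\mathcal J^*_\epsilon\le J^*$. We write $\mathcal J^*_{\epsilon,Markov}$ when $\nu$ is restricted to $\mathcal N^{Markov}$. The next theorem applies, for instance, to $\mathbb U=[-1,1]$, $b=u$ and $f=u^2$.

**Theorem 6.1.** (No rate). Assume that $\mathbb U$ is convex and not a singleton. Assume that, for all $(t,x)$, $b(t,x,\cdot)$ is affine and injective and $f(t,x,\cdot)$ is strictly convex. Let $r:(0,1]\to(0,+\infty)$ tend to $0$ at $0$. Then, for $\nu$ in a residual subset of $\mathcal N^{Markov}$, the reachable target $\eta_T=\mathbb P^\nu_T$ satisfies

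$$\limsup_{\epsilon\to0}\frac{J^*(\eta_T)-\mathcal J^*_\epsilon(\eta_T)}{r(\epsilon)}=+\infty .$$

The proof uses the following estimate.

**Lemma 6.2.** There is $c_*>0$ with the following property. For every drift $\alpha$ and every control $\nu$, there is a law $\mathbb Q$ with $\mathbb Q_T=\mathbb P^\alpha_T$ such that

$$\mathcal J_\epsilon(\mathbb Q,\nu)\le J(\nu)+\frac{c_*}\epsilon\|\rho^\alpha_T-\rho^\nu_T\|_1^{1/2}\quad\text{for all }\epsilon\in(0,1].$$

*Proof.* Set $Z:=(\rho^\alpha_T/\rho^\nu_T)(X_T)=\mathbb E^\nu[d\mathbb P^\alpha/d\mathbb P^\nu\,|\,X_T]$ and $d\mathbb Q:=Z\,d\mathbb P^\nu$. Since drifts are bounded by $M$, $\mathbb E^\nu[Z^3]$ is bounded independently of $\alpha$ and $\nu$. We have $\mathbb E^\nu[|Z-1|]=\|\rho^\alpha_T-\rho^\nu_T\|_1\le2$ and

$$H(\mathbb Q|\mathbb P^\nu)\le\mathbb E^\nu[(Z-1)^2]\le\mathbb E^\nu[|Z-1|]^{1/2}\,\mathbb E^\nu[|Z-1|^3]^{1/2}.$$

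Finally, the running costs under $\mathbb Q$ and $\mathbb P^\nu$ differ by at most $T\|f\|_\infty\mathbb E^\nu[|Z-1|]$. ∎

*Proof of Theorem 6.1.* Here $\bar\ell(t,x,b(t,x,u))=f(t,x,u)$. By the argument giving (5.5), every rigid Markovian control $\nu$ satisfies $J^*(\mathbb P^\nu_T)=J(\nu)$.

Let $O_n$ be the set of $\nu\in\mathcal N^{Markov}$ for which there exist $\epsilon<1/n$ and $\bar\nu\in\mathcal N$ with

$$J(\nu)-J(\bar\nu)-\frac{c_*}\epsilon\|\rho^\nu_T-\rho^{\bar\nu}_T\|_1^{1/2}>n\,r(\epsilon).$$

It is open by Lemma 3.3 item 1. By Lemma 6.2, every rigid element of $\bigcap_nO_n$ has the required property. It remains to show that $O_n$ is dense.

Let $\nu\in\mathcal N^{Markov}$, $s<T$, and $u_1\ne u_2$ in $\mathbb U$. Define $\bar\nu$ and $\nu^k$ to be equal to $\nu$ on $[0,s]$. For $t>s$, let $\bar\nu_t:=\bar u:=(u_1+u_2)/2$, and let $\nu^k_t$ be $u_1$ if $\{kt\}<1/2$ and $u_2$ otherwise.

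The drifts of $\nu^k$ converge weakly* to that of $\bar\nu$. By Lemma 2.2 item 3, $\rho^{\nu^k}_t\to\rho^{\bar\nu}_t$ in $L^1$ for all $t>0$. Hence $J(\nu^k)-J(\bar\nu)$ converges to

$$a:=\int_s^T\!\!\int_{\mathbb R^d}\Big(\tfrac12f(\cdot,u_1)+\tfrac12f(\cdot,u_2)-f(\cdot,\bar u)\Big)\rho^{\bar\nu}>0 .$$

Choose $\epsilon<1/n$ with $n\,r(\epsilon)<a$. Then $\nu^k\in O_n$ for large $k$, and $d_E(\nu,\nu^k)\le(T-s)/T$. ∎

**Remark 6.3.** Proposition 3.15 of [5] shows that an $\epsilon$-solution $(\mathbb Q_\epsilon,\nu_\epsilon)$ of the penalized problem satisfies $J(\nu_\epsilon)\le J^*+O(\epsilon)$. There is no counterpart from below, with any rate. Indeed, Pinsker's inequality gives

$$J(\nu)\le\mathcal J_\epsilon(\mathbb Q,\nu)+\epsilon T^2\|f\|_\infty^2/8.$$

So $J^*-J(\nu_\epsilon)\ge J^*-\mathcal J^*_\epsilon-O(\epsilon)$, and Theorem 6.1 applies with the rate $r(\epsilon)+\epsilon$.

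Finally, the penalized problem does not detect the gap of Section 5.

**Proposition 6.4.** For all $\eta_T$ and $\epsilon\in(0,1]$ we have $\mathcal J^*_{\epsilon,Markov}(\eta_T)\le J^*(\eta_T)$. Consequently, if the Filippov–Roxin condition fails, there is a reachable target with

$$\sup_{\epsilon\in(0,1]}\mathcal J^*_{\epsilon,Markov}(\eta_T)<J^*_{Markov}(\eta_T).$$

*Proof.* Let $\nu$ reach $\eta_T$. Apply Lemma 6.2 with $\alpha=\beta^\nu$ to the Markovian controls given by Lemma 5.4 item 1 for $\beta=\beta^\nu$. In the limit we get $\mathcal J^*_{\epsilon,Markov}(\eta_T)\le\bar I(\beta^\nu)\le J(\nu)$. The last statement follows from Corollary 5.2. ∎

## Appendices

## A A uniqueness theorem for the Fokker–Planck equation

**Theorem A.1.** Let $\beta\in\mathcal B$, and let $F\in L^2(D;\mathbb R^d)$ vanish for $|x|>R$. Let $w$ be the energy solution of (4.2), and assume that $w(T)=0$. If $F=0$ on $\mathcal I\times\mathbb R^d$ for an open interval $\mathcal I\subset(0,T)$, then $w(t)=0$ for all $t\in\mathcal I$.

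In this appendix $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and the scalar product of $L^2(D)$. Set $a:=\Sigma/2$, and choose $c_0,c_1>0$ such that $a\ge c_0\mathrm{Id}$ and $-c_1\mathrm{Id}\le a'\le c_1\mathrm{Id}$. Given $A,\lambda>0$ and $h\in C^\infty([0,T])$, set

$$\theta(t):=\lambda e^{At}e_1,\qquad\Phi(t,x):=\langle\theta(t),x\rangle+\lambda^2h(t),$$

$$Pz:=e^\Phi\big(\partial_t-\operatorname{div}(a\nabla\,\cdot)\big)(e^{-\Phi}z).$$

**Lemma A.2.** (Carleman estimate). Assume that $A\ge2c_1/c_0$, $|h''-Ah'|\le Ac_0$ and $\lambda^2\ge A/(4c_0)$. Let $z\in W^{1,2}_2(D)$ be real-valued, with $x_1z\in L^2(D)$ and $z(0)=z(T)=0$. Then

$$\|Pz\|^2\ge\frac{Ac_0}2\big(\|\nabla z\|^2+\|\,|\theta|z\|^2\big).\tag{A.1}$$

*Proof.* We may assume $z\in C_c^\infty(D)$. Indeed, we can cut off in $x$, extend by zero in time, contract the time interval slightly and mollify. These operations approximate $z$ in $W^{1,2}_2$ and $x_1z$ in $L^2$.

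We have $P=P_1+P_2$, where

$$P_1:=\partial_t+2\langle a\theta,\nabla\rangle,\qquad P_2:=-\operatorname{div}(a\nabla\,\cdot)-V,\qquad V:=\langle a\theta,\theta\rangle+A\langle\theta,x\rangle+\lambda^2h'.$$

The vector field $P_1$ is divergence free on $D$ and commutes with $\nabla$. Integration by parts gives

$$2(P_1z,P_2z)=\int_D\big(-\langle a'\nabla z,\nabla z\rangle+(P_1V)z^2\big),\qquad(P_2z,z)=\int_D\big(\langle a\nabla z,\nabla z\rangle-Vz^2\big).$$

Since $\theta'=A\theta$,

$$P_1V=\langle(4Aa+a')\theta,\theta\rangle+A^2\langle\theta,x\rangle+\lambda^2h''.$$

The unbounded term $\langle\theta,x\rangle$ cancels in $P_1V-AV$. Therefore

$$2(P_1z,P_2z)+A(P_2z,z)=\int_D\langle(Aa-a')\nabla z,\nabla z\rangle+\int_D\Big(\langle(3Aa+a')\theta,\theta\rangle+\lambda^2(h''-Ah')\Big)z^2 .$$

As $|\theta|\ge\lambda$, the right-hand side is at least $\frac12Ac_0\|\nabla z\|^2+\frac32Ac_0\|\,|\theta|z\|^2$.

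Since $A(P_2z,z)\le\|P_2z\|^2+\frac{A^2}4\|z\|^2$, the left-hand side is at most

$$\|Pz\|^2+\tfrac{A^2}4\|z\|^2\le\|Pz\|^2+Ac_0\|\,|\theta|z\|^2 .$$

This proves (A.1). ∎

*Proof of Theorem A.1.* There are three steps.

*Step 1. Decay at infinity.* Let $k>0$ and $\omega:=\exp(k\min(|x|,n))$. Testing (4.2) with $\omega^2w$ and using $|\nabla\omega|\le k\omega$, we get

$$\frac d{dt}\int\omega^2w^2+c_0\int\omega^2|\nabla w|^2\le c_k\int\omega^2(w^2+|F|^2),$$

where $c_k$ does not depend on $n$. We apply Gronwall's lemma and let $n\to+\infty$. This shows that $e^{k|x|}w$ and $e^{k|x|}\nabla w$ belong to $L^2(D)$ for every $k$.

*Step 2. A weighted estimate.* Fix $A\ge2c_1/c_0$ such that $Ac_0/2\ge(M+2)^2$. Let $t_0\in\mathcal I$. Choose $h\in C_c^\infty(\mathcal I)$ with $h(t_0)>0$, scaled so that $|h''-Ah'|\le Ac_0$. We claim that, for all large $\lambda$,

$$\|e^\Phi w\|\le\|e^\Phi F\|.\tag{A.2}$$

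Set $v:=e^\Phi w$ and $Y:=-e^\Phi(\beta w+F)$. Then

$$Pv=\operatorname{div}Y-\langle\theta,Y\rangle .$$

By Step 1, $v$, $\nabla v$, $x_1v$ and $Y$ belong to $L^2(D)$. The equation then gives $\partial_tv\in L^2(0,T;H^{-1})$. Moreover $v(0)=v(T)=0$.

Define $z$ through its Fourier transform in $x$:

$$\hat z:=\mu\hat v,\qquad\mu(t,\xi):=(|\theta(t)|^2+|\xi|^2)^{-1/2}.$$

The multiplier $\mu$ is real and even, and it gains one derivative. Its derivatives in $t$ and $\xi$ are bounded. Hence $z$ satisfies the assumptions of Lemma A.2, and

$$\|\nabla z\|^2+\|\,|\theta|z\|^2=\|v\|^2.$$

In Fourier variables, $P$ is the sum of $\partial_t-iA\langle\theta,\nabla_\xi\rangle$ and of a multiplication operator. Thus

$$\widehat{Pz}=\mu\,(i\xi-\theta)\cdot\hat Y+\big(\partial_t\mu-iA\langle\theta,\nabla_\xi\mu\rangle\big)\hat v .$$

We have $\mu\,|i\xi-\theta|=1$. Also $\partial_t\mu=-A|\theta|^2\mu^3$ and $\nabla_\xi\mu=-\mu^3\xi$, so the coefficient of $\hat v$ has modulus at most $A|\theta|\mu^2\le A/\lambda$. For $\lambda\ge A$ large enough, (A.1) yields

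$$(M+2)\|v\|\le\|Pz\|\le\|Y\|+\|v\|\le(M+1)\|v\|+\|e^\Phi F\|.$$

This is (A.2).

*Step 3. Conclusion.* Where $F\ne0$ we have $h=0$ and $|x|\le R$, so $\Phi\le\lambda e^{AT}R$. Let $R'>0$ and $E:=\{(t,x):h(t)\ge h(t_0)/2,\ |x|\le R'\}$. By (A.2),

$$\|w\|_{L^2(E)}\le\exp\big(\lambda e^{AT}(R+R')-\lambda^2h(t_0)/2\big)\,\|F\| .$$

Letting $\lambda\to+\infty$ shows that $w=0$ on $E$. Since $R'$ is arbitrary and $w\in C([0,T];L^2)$, we get $w(t_0)=0$. ∎

## B Marginal laws under bounded drifts

*Proof of Lemma 2.2.* Let $G_{r,t}$ be the centered Gaussian density with covariance $\int_r^t\Sigma$. It satisfies $\|\nabla G_{r,t}\|_1\le c(t-r)^{-1/2}$. Itô's formula applied to $r\mapsto(G_{r,t}*\varphi)(X_r)$, for $\varphi\in C_c^\infty(\mathbb R^d)$, gives

$$\rho^\alpha_t(x)=(G_{0,t}*\eta_0)(x)+\int_0^t\!\!\int_{\mathbb R^d}\langle\nabla G_{r,t}(y-x),j^\alpha_r(y)\rangle\,dy\,dr.\tag{B.1}$$

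Item 1 follows.

Recall that a bounded function $e\ge0$ satisfying

$$e(t)\le cM\int_0^t(t-r)^{-1/2}e(r)\,dr\quad\text{for all }t\in(0,T]\tag{B.2}$$

vanishes, by the singular Gronwall lemma. The fluxes of $\alpha$ and of $\beta^\alpha$ are both equal to $\beta^\alpha$ times the corresponding density. So $e(t):=\|\rho^\alpha_t-\rho_t^{\beta^\alpha}\|_1$ satisfies (B.2), which proves item 2.

For item 3, write

$$j^{\beta_n}-j^\beta=\beta_n(\rho^{\beta_n}-\rho^\beta)+(\beta_n-\beta)\rho^\beta .$$

Fix $t$. The function $x\mapsto\int_0^t\!\int|\nabla G_{r,t}(y-x)|\,\rho^\beta_r(y)\,dy\,dr$ is integrable. By weak* convergence, the contribution of $(\beta_n-\beta)\rho^\beta$ to (B.1) tends to $0$ for a.e. $x$. By dominated convergence it tends to $0$ in $L^1(\mathbb R^d)$. The reverse Fatou lemma then shows that $e(t):=\limsup_n\|\rho^{\beta_n}_t-\rho^\beta_t\|_1$ satisfies (B.2). ∎
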